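# A Short Correctness Proof for the Extended Markov Ratio Decision Process Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider maximizing expected reward divided by a power $\omega\in[0,1]$ of expected risk in a finite Markov Decision Process (MDP). Zadorojniy, Osogami and Davidovich showed that a greedy algorithm, which changes one action at a time, solves this problem in both the discounted and the expected average models. We give a short, self-contained proof of their theorem, made of one linear identity, one extremal choice and Bernoulli's inequality. It uses neither constrained MDPs nor the structure of the reward–risk frontier, and it does not need the uniqueness assumption of the original. We also make explicit a tie-breaking convention for the initial policy, which the original proof uses tacitly and without which the statement fails.

## 1 Introduction

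One way to make an MDP risk-aware is to maximize reward per unit of risk. This leads to the Markov Ratio Decision Process of [Derman, 1962] and [Aggarwal *et al.*, 1977]. [Zadorojniy *et al.*, 2023] introduced the Extended Markov Ratio Decision Process (EMRDP), whose objective is $\mathfrak r(\pi)/\mathfrak d^\omega(\pi)$ for expected reward $\mathfrak r$ and expected risk $\mathfrak d$.

Their algorithm starts from a policy of least risk. It repeatedly changes the action at one state so as to gain the most reward per unit of added risk. Their main result (Theorem 1 there) says that the best policy encountered is globally optimal.

The original proof identifies the best policy at every level of risk. For this it imports four results on constrained MDPs from [Zadorojniy *et al.*, 2009]:

- It suffices to randomize at a single state.
- The optimal policies form a path in the policy graph.
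- The algorithm follows that path.
- Reward is linear in risk along each edge.

The proof then deduces that the frontier is piecewise linear and that the objective is quasiconvex on each piece. The path structure rests on a uniqueness assumption.

### 1.1 Contribution

We prove the theorem without any of these results. We fix one competing policy $\sigma$ and find a visited policy that is at least as good, in three steps.

1. A deterministic policy maximizes $\mathfrak r-\lambda\mathfrak d$ if no change of a single action improves it (Lemma 1).
2. For every $\lambda$, the algorithm visits a maximizer of $\mathfrak r-\lambda\mathfrak d$ (Lemma 2).
3. For $\lambda=\omega\,\mathfrak r(\sigma)/\mathfrak d(\sigma)$, this maximizer has ratio at least that of $\sigma$ (Theorem 1).

Each step takes a few lines and treats both reward models at once. The uniqueness assumption is dropped, and ties inside the loop may be broken arbitrarily. Under the monotonicity assumption of [Zadorojniy *et al.*, 2023], we also verify the $O(n^3k^2)$ running time that they suggest for $n$ states and $k$ actions. The bound they prove is $O(n^4k^2)$.

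### 1.2 Related Work

The ideas behind the three steps are classical, and our contribution is their arrangement into a short, complete proof. Lemma 1 is a form of the policy improvement criterion of [Howard, 1960]. We prove it by expanding a feasible direction in basic directions, as in the Simplex optimality test [Bertsimas and Tsitsiklis, 1997]. Lemma 2 is the parametric-objective principle of [Gass and Saaty, 1955], proved here for one parameter value at a time. For $\omega=1$, the last step is the linearization of [Dinkelbach, 1967]. [Ishii *et al.*, 1981] and [Nikolova *et al.*, 2006] likewise reduce nonlinear functions of two linear criteria to parametric linear problems.

The closest earlier work is [Even and Zadorojniy, 2012], which treats the path of [Zadorojniy *et al.*, 2009] through the Gass–Saaty shadow-vertex rule. [Zadorojniy *et al.*, 2023] point out this connection, and it offers a second route to their theorem. One identifies policies and action changes with vertices and edges of a polytope, shows that the rule traverses the upper boundary of a planar projection, and applies quasiconvexity as in [Nikolova *et al.*, 2006]. The geometry for any number of objectives is developed by [Li *et al.*, 2024] in the discounted model and by [Luo and Pappas, 2026] in the average model. Our proof needs no description of the polytope, of its projection, or of the objective along an edge.

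**Organization.** §2 fixes notation and §3 states the problem. The algorithm and its correctness proof are in §4, and the running time under monotonicity is in §5.

## 2 Background

An MDP has a set $\mathcal S$ of $n$ states, a set $\mathcal A$ of $k$ actions, transition probabilities $P(s'\mid s,a)$ and an initial distribution $p_0$. Policies are stationary and may randomize. The action of a deterministic policy $\pi$ at $s$ is written $\pi(s)$.

The occupation measure $\rho^\pi\in\mathbb R^{nk}$ has entries

$$
(1-\beta)\sum_{t\ge0}\beta^t\,\mathbb P^\pi(S_t=s,A_t=a)
\qquad\text{or}\qquad
\lim_{N\to\infty}\frac1N\sum_{t<N}\mathbb P^\pi(S_t=s,A_t=a),
$$

in the discounted model ($0<\beta<1$) and the expected average model, respectively. For every policy it is a nonnegative solution of the balance equations [Puterman, 1994]

$$
\sum_a x(s',a)-\beta\sum_{s,a}P(s'\mid s,a)\,x(s,a)=(1-\beta)\,p_0(s'),\qquad s'\in\mathcal S. \tag{1}
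$$

In the average model we put $\beta=1$ in (1) and append the equation $\sum_{s,a}x(s,a)=1$. In either model we abbreviate the system as $Qx=\mu$.

## 3 Extended Markov Ratio Decision Process

Given immediate reward and risk vectors $r,d\in\mathbb R^{nk}$, let $\mathfrak r(\pi)=r^\top\rho^\pi$ and $\mathfrak d(\pi)=d^\top\rho^\pi$. For $\omega\in[0,1]$, the EMRDP problem is

$$
\max_\pi\ \frac{\mathfrak r(\pi)}{\mathfrak d^\omega(\pi)}, \tag{2}
$$

where $\pi$ ranges over all policies. For $\lambda\in\mathbb R$, we call a policy **$\lambda$-optimal** if it maximizes $\mathfrak r-\lambda\mathfrak d$ over all policies.

## 4 A General Algorithm for EMRDP

### 4.1 Algorithm Description

Let $\pi$ be deterministic, and let $\pi^{s,a}$ be obtained from $\pi$ by setting the action at $s$ to $a$. A **switch** at $\pi$ is a pair $(s,a)$ with $a\ne\pi(s)$. Write

$$
\Delta\mathfrak r=\mathfrak r(\pi^{s,a})-\mathfrak r(\pi),\qquad
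\Delta\mathfrak d=\mathfrak d(\pi^{s,a})-\mathfrak d(\pi).
$$

The **slope** of a switch with $\Delta\mathfrak d>0$ is $\Delta\mathfrak r/\Delta\mathfrak d$.

> **Algorithm 1** [Zadorojniy *et al.*, 2023]
>
> 1. Let $\pi$ be a deterministic policy of least risk, with ties broken in favour of larger reward. Set $T\leftarrow\{\pi\}$.
> 2. While some switch at $\pi$ has $\Delta\mathfrak d>0$, choose such a switch $(s,a)$ of largest slope, set $\pi\leftarrow\pi^{s,a}$, and add $\pi$ to $T$.
> 3. Return a policy in $T$ with the largest value of $\mathfrak r/\mathfrak d^\omega$.

The algorithm terminates because the risk strictly increases and there are finitely many deterministic policies. All that we use about the initial policy $\pi^0$ is that

$$
\text{every switch at }\pi^0\text{ has either }\Delta\mathfrak d>0,\text{ or }\Delta\mathfrak d=0\text{ and }\Delta\mathfrak r\le0. \tag{3}
$$

**Remark (ties in Line 1).** The original Line 1 is written as an argmin of the risk, with no mention of ties. If the minimizer is unique, the two versions coincide. Otherwise our convention is the one the original proof relies on, since its Proposition 3 asserts that $\pi^0$ has the largest reward at its risk level.

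A convention is needed even under the original uniqueness assumption. That assumption says that a deterministic policy which is reward-optimal at its risk level ties there with no other deterministic or 1-randomized policy. Take one state and two actions with $(r,d)=(1,1)$ and $(2,1)$. All the original assumptions hold, yet a run started at the first action stops at once with value $1$, while the optimum is $2$.

Any deterministic risk minimizer can be made to satisfy (3) by applying switches with $\Delta\mathfrak d=0$ and $\Delta\mathfrak r>0$ until none remains.

### 4.2 Correctness

We keep two of the three original assumptions.

**Assumption 1 (Irreducibility).** *The Markov chain of every deterministic policy is irreducible.*

**Assumption 2 (Positivity).** *Every policy $\pi$ has $\mathfrak r(\pi)>0$ and $\mathfrak d(\pi)>0$.*

Assumption 1 enters only through two elementary facts about a deterministic policy $\pi$.

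- **(F1)** $\rho^\pi(s,a)$ is positive if $a=\pi(s)$ and zero otherwise.
- **(F2)** $\rho^\pi$ is the only real solution of $Qx=\mu$ that vanishes at every switch at $\pi$.

Indeed, let $P_\pi$ be the transition matrix of $\pi$. In the discounted model, every state is reached with positive probability, and $I-\beta P_\pi$ is invertible. In the average model, the invariant vectors of the irreducible matrix $P_\pi$ are the multiples of one strictly positive distribution.

**Lemma 1.** *Under Assumption 1, a deterministic policy $\pi$ is $\lambda$-optimal if and only if every switch at $\pi$ has $\Delta\mathfrak r\le\lambda\,\Delta\mathfrak d$.*

*Proof.* Necessity is immediate. For sufficiency, let $\sigma$ be any policy. Summing over the switches at $\pi$, we have

$$
\rho^\pi=\rho^\sigma-\sum_{(s,a)}w_{s,a}\,\bigl(\rho^{\pi^{s,a}}-\rho^\pi\bigr),
\qquad
w_{s,a}=\frac{\rho^\sigma(s,a)}{\rho^{\pi^{s,a}}(s,a)}\ge0. \tag{4}
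$$

To see this, note that the right side solves $Qx=\mu$. By (F1), only $\rho^\sigma$ and $\rho^{\pi^{s,a}}$ contribute to its entry at a switch $(s,a)$, and their contributions cancel. So (F2) gives (4).

By hypothesis, $(r-\lambda d)^\top(\rho^{\pi^{s,a}}-\rho^\pi)\le0$ for every switch. Hence (4) yields $(r-\lambda d)^\top\rho^\pi\ge(r-\lambda d)^\top\rho^\sigma$. □

**Lemma 2.** *Under Assumption 1, for every $\lambda\in\mathbb R$ the final set $T$ contains a $\lambda$-optimal policy.*

*Proof.* By (3) and Lemma 1, $\pi^0$ is $\nu$-optimal for all large $\nu$. So there is a last policy $\pi$ added to $T$ that is $\nu$-optimal for some $\nu\ge\lambda$.

Let $\kappa$ be the largest among $\lambda$ and the slopes of the switches at $\pi$ with $\Delta\mathfrak d>0$. These slopes are at most $\nu$, so $\lambda\le\kappa\le\nu$. Every switch at $\pi$ has $\Delta\mathfrak r\le\kappa\,\Delta\mathfrak d$. For $\Delta\mathfrak d>0$ this holds by the definition of $\kappa$, and for $\Delta\mathfrak d\le0$ because $\Delta\mathfrak r\le\nu\,\Delta\mathfrak d\le\kappa\,\Delta\mathfrak d$. By Lemma 1, $\pi$ is $\kappa$-optimal.

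If $\kappa>\lambda$, the algorithm leaves $\pi$ by a switch of slope $\kappa$, which does not change $\mathfrak r-\kappa\mathfrak d$. The next policy is then also $\kappa$-optimal, contrary to the choice of $\pi$. Hence $\kappa=\lambda$. □

**Theorem 1.** *Under Assumptions 1 and 2, in either reward model and for every $\omega\in[0,1]$, Algorithm 1 returns a policy that maximizes $\mathfrak r/\mathfrak d^\omega$ over all policies.*

*Proof.* Let $\sigma$ be any policy and put $\lambda=\omega\,\mathfrak r(\sigma)/\mathfrak d(\sigma)$. By Lemma 2, some $\pi\in T$ is $\lambda$-optimal. With $t=\mathfrak d(\pi)/\mathfrak d(\sigma)>0$,

$$
\mathfrak r(\pi)\ \ge\ \mathfrak r(\sigma)+\lambda\bigl(\mathfrak d(\pi)-\mathfrak d(\sigma)\bigr)
\ =\ \mathfrak r(\sigma)\bigl(1+\omega(t-1)\bigr)
\ \ge\ \mathfrak r(\sigma)\,t^\omega .
$$

The last step is Bernoulli's inequality: the concave function $t^\omega$ lies below its tangent at $t=1$. Dividing by $\mathfrak d^\omega(\pi)$ shows that the ratio of $\pi$ is at least that of $\sigma$. The returned policy is at least as good as $\pi$. □

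## 5 A Strongly Polynomial Algorithm

The proof of Theorem 1 is complete. This section recovers the accompanying complexity result.

**Assumption 3 (Monotonicity).** *The actions can be numbered $a_1,\dots,a_k$ so that $\mathfrak d(\pi^{s,a_j})$ strictly increases with $j$, for every deterministic $\pi$ and every state $s$.*

### 5.1 Algorithm Description

Algorithm 2 of [Zadorojniy *et al.*, 2023] is Algorithm 1 started from the policy that plays $a_1$ at every state. We implement its loop with the reduced costs of the revised Simplex method, following the Simplex viewpoint of [Even and Zadorojniy, 2012].

### 5.2 Correctness and Running Time

**Corollary 1.** *Under Assumptions 1–3, Algorithm 2 solves (2) in at most $n(k-1)$ iterations. It can be implemented with $O(n^3k^2)$ arithmetic operations and comparisons, followed by at most $n(k-1)$ comparisons of objective values.*

*Proof.* Every switch at the initial policy raises the risk. So (3) holds and the proof of Theorem 1 applies. Each iteration raises the index of the action at one state, which can happen at most $n(k-1)$ times.

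In the average model the equations (1) sum to $0=0$, so we delete one of them. Then $Q$ has $n$ rows in either model. Its columns $(s,\pi(s))$ form a square matrix $B$, which is invertible by (F2). For $c\in\{r,d\}$, let $c_\pi$ consist of the corresponding entries of $c$, and put

$$
\bar c=c-Q^\top(B^{-1})^\top c_\pi .
$$

The vector $\bar c$ vanishes at the pairs $(s,\pi(s))$, and $Q(\rho^{\pi^{s,a}}-\rho^\pi)=0$. Hence every switch $(s,a)$ has

$$
\Delta\mathfrak r=\bar r(s,a)\,\rho^{\pi^{s,a}}(s,a),\qquad
\Delta\mathfrak d=\bar d(s,a)\,\rho^{\pi^{s,a}}(s,a).
$$

By (F1), the switch raises the risk exactly when $\bar d(s,a)>0$, and its slope is then $\bar r(s,a)/\bar d(s,a)$.

Given $B^{-1}$, we can therefore choose the next switch and compute $c^\top\rho^\pi=c_\pi^\top B^{-1}\mu$ in $O(n^2k)$ operations. A switch replaces one column of $B$, so the Sherman–Morrison formula [Meyer, 2000],

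$$
(B+uv^\top)^{-1}=B^{-1}-\frac{B^{-1}uv^\top B^{-1}}{1+v^\top B^{-1}u},
$$

updates the inverse in $O(n^2)$ operations. The formula applies because both matrices are invertible. The first inversion costs $O(n^3)$, and the total is $O(n^3k^2)$. □

For rational data, Cramer's rule shows that each $B^{-1}$, and hence each quantity computed from it above, has polynomial bit length. For a fixed rational $\omega=p/q$, Line 3 can compare the rational numbers $\mathfrak r^q/\mathfrak d^p$. The algorithm is then strongly polynomial.

## 6 Summary

The EMRDP algorithm is correct because it visits a maximizer of every linear objective $\mathfrak r-\lambda\mathfrak d$, and Bernoulli's inequality shows that every policy is matched or beaten by one of these maximizers. The proof needs only irreducibility, positivity and the starting condition (3). Under monotonicity that condition is automatic, and the loop takes $O(n^3k^2)$ operations.
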